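# Learning a Rydberg array from one correlator: generic uniqueness and strong-field lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positions of the atoms in a Rydberg simulator can be inferred from ground-state correlators recorded at several transverse fields. We ask how far this set of measurements can be reduced. For the transverse-field Ising model with full $1/R^6$ interactions and zero detuning, we prove that almost every planar array of $N\ge5$ atoms is determined, up to congruence and relabeling, by the exact field dependence of one ground-state expectation value. Any observable whose expectation is not constant will do, and one need not know which observable was measured. For a known observable, $2N-2$ generic fields suffice, which is optimal to within one. We then prove that such economy is unstable for randomly displaced square arrays at fields of at least fourteen times the nominal nearest-neighbor coupling. There, $k$ correlators with errors up to $\varepsilon$ guarantee a coefficient of determination of at most $O(k\log^2(1/\varepsilon)/N)$ for the nearest-neighbor distances, however many fields are used. At fixed precision in this regime, of order $N$ correlators are necessary and sufficient.

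## I. Introduction

An analog quantum simulator is only as reliable as our knowledge of its Hamiltonian. In Rydberg arrays the couplings scale as the inverse sixth power of the distance, so small errors in the tweezer positions matter. It is therefore useful to know which spin measurements reveal these positions.

Simard *et al.* [1] trained graph neural networks to predict interatomic distances from ground-state correlators. They supported this with a Hohenberg-Kohn-Henderson (HKH) theorem, modeled on Refs. [2]: at one nonzero transverse field $\Omega$, the $N(N-1)/2$ longitudinal correlators determine the couplings. Their networks receive a different input, namely of order $N$ short-range correlators, each recorded along a sequence of fields called an $\Omega$-history. They found such histories very helpful, but the HKH theorem does not say what a history contains.

Earlier uniqueness results mostly fall into two groups. Those based on one stationary state use a number of observables that grows with the system [1,3,4]. Those based on a small probe use time evolution and control of the probe [5–7]. In particular, Chen, Cotler and Huang [6] used algebraic geometry to prove generic identifiability of translation- and rotation-invariant nearest-neighbor models from a single site. Closest in spirit are the proposals to distinguish graphs through observables or spectra of their transverse-field Ising models [8], which rest on numerical and experimental evidence. These works leave open **i)** how few static observables can determine a disordered array, and **ii)** what precision such a reduction requires.

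Here we answer the first question for almost every array at zero detuning: one observable is enough. This can be the correlator of one pair of atoms, or the total transverse magnetization, which needs no spatial resolution. We address the second question at strong fields, where we show that additional field values can replace only polylogarithmically many correlators for each one that is kept.

Section II defines the model and the metric. Section III states the results and outlines the arguments, and Sec. IV discusses their limits. Complete proofs are in the appendices.

## II. Methods

### A. Hamiltonian and field histories

An array is a list $x=(x_1,\dots,x_N)$ of distinct points in the plane. As in the simulations of Ref. [1], the detuning is zero throughout:

$$
H(J,\Omega)=V-\Omega T,\qquad V=\sum_{i<j}J_{ij}\hat\sigma^z_i\hat\sigma^z_j,\qquad T=\sum_i\hat\sigma^x_i . \tag{1}
$$

For an array, $J_{ij}(x)=C_6/R_{ij}^6$, where $R_{ij}=|x_i-x_j|$ and $C_6>0$ is known. The sign of $\Omega$ is a convention, since conjugation by $\prod_i\hat\sigma_i^z$ reverses it.

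For real $J$ and $\Omega>0$, the Perron-Frobenius theorem gives a unique ground state $\Psi$ with positive amplitudes. An *observable* is a Hermitian operator $O$ that does not depend on $\Omega$. Its *history* is the real-analytic function

$$
f_{J,O}(\Omega)=\langle\Psi|O|\Psi\rangle,\qquad \Omega>0 .
$$

Two arrays are called *congruent* if they differ by an isometry and a relabeling.

### B. Disorder, probes and metric

The lower bounds concern the *square ensemble*. It consists of $L\times L$ arrays, with $L\ge2$, $N=L^2$ and spacing $a$, in which each coordinate is displaced independently and uniformly in $[-\eta,\eta]$. We assume $0<\eta\le a/100$ and put

$$
J_0=C_6/a^6,\qquad \Omega_*=13.2\,J_0 .
$$

Reference [1] uses $a=10\ \mu$m and $\eta=0.1\ \mu$m. The two largest field magnitudes in its history exceed $14J_0$.

Expand an observable in Pauli strings, $O=\sum_P o_P P$, and let $\nu(P)$ count the factors $\hat\sigma^x$ and $\hat\sigma^y$ in $P$. We call $O$ a *probe* if

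$$
\sum_P|o_P|\,e^{\nu(P)/3}\le2 .
$$

Probes include all one- and two-body Pauli strings at any range, all products of $\hat\sigma^z$'s, and all signed averages of these, such as normalized structure factors.

For estimates $\hat R_e$ of the $2L(L-1)$ nearest-neighbor (NN) distances, we use the ensemble version of the coefficient of determination of Ref. [1]:

$$
\mathcal R^2=1-\frac{\sum_e\mathbb E(\hat R_e-R_e)^2}{\sum_e\operatorname{Var}R_e}.
$$

Perfect prediction gives $\mathcal R^2=1$, and predicting the mean gives $\mathcal R^2=0$.

## III. Results

### A. One history determines the array

**Theorem 1.** *Let $N\ge5$. Every planar array $x$ outside a set of Lebesgue measure zero has the following property. Let $O$ be any observable whose history $f_{J(x),O}$ is not constant. Suppose that*

$$
f_{J',O'}=f_{J(x),O}
$$

*on an open interval of fields, for some real couplings $J'$ on $N$ spins and some observable $O'$. Then*

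$$
J'_{ij}=s_is_j\,J_{\pi(i)\pi(j)}(x)
$$

*for a permutation $\pi$ and signs $s_i=\pm1$. In particular, if $J'$ comes from an array, that array is congruent to $x$.*

The exceptional set does not depend on $O$, and it has probability zero in the square ensemble. Since $O'$ may differ from $O$, the theorem also covers a detector with unknown, field-independent readout errors.

The hypothesis holds for every correlator used in Ref. [1]. For almost every array the classical minimum is unique up to a global flip. As $\Omega$ goes from $0$ to $\infty$, $|\langle\hat\sigma_i^z\hat\sigma_j^z\rangle|$ then goes from $1$ to $0$, while $\langle\hat\sigma_i^x\hat\sigma_j^x\rangle$ and $\langle T\rangle/N$ go from $0$ to $1$.

The proof, in Appendix A, has three steps.

1. As in the work of Bender and Wu [9], we regard the energy levels as sheets of a Riemann surface over complex $\Omega$. Its monodromy is the full symmetric group, so any nonconstant history determines the whole surface.
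2. The surface determines the energies. A second energy function on it would give an operator, linear in $\Omega$, that commutes with $H$. Such commuting partners are studied in the theory of integrability [10]. We justify this construction and exclude nontrivial partners for star-shaped couplings, then transfer the conclusion to Rydberg arrays through complex atomic positions.
3. The energies at $\Omega=0$ determine the couplings.

### B. Number of field values

**Corollary.** *Let $x$ and $O$ be as in Theorem 1. For almost every choice of $2N-2$ positive fields, any planar array of $N$ atoms with the same values of $\langle O\rangle$ at these fields is congruent to $x$.*

*Conversely, fix any $2N-4$ pairs of an observable and a positive field. Almost every array shares these expectation values with a continuum of mutually noncongruent arrays.*

The proof, in Appendix B, is a parameter count of the kind used by Sontag [11]. The converse also shows that the $2N-2L$ NN correlators of a square array at a *single* field do not determine all the $1/R^6$ interactions.

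### C. Precision required at strong fields

Theorem 1 concerns exact data. The following examples show how close the histories of very different arrays can be.

**Theorem 2.** *Fix $k$ probes, integers $m,s\ge0$, and any positive fields $\Omega_1,\dots,\Omega_s$. The support of the square ensemble contains two arrays such that:*

1. *all but at most $2k(m+s)$ of their corresponding NN distances differ by at least $1.99\eta$;*
2. *their $k$ histories agree exactly at $\Omega_1,\dots,\Omega_s$;*
3. *their $k$ histories differ by at most $4(\Omega_*/\Omega)^{m+1}$ for every $\Omega>\Omega_*$.*

Take $s=0$ and $m=\lfloor L(L-1)/(2k)\rfloor$. At least half of the distances then differ by $1.99\eta$ or more, while the histories agree to within $4(0.95)^{N/(4k)}$ for all $\Omega\ge14J_0$.

The loss of information also affects typical arrays.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for the square ensemble, any $k\ge1$ fixed probes, and fields restricted to $\Omega\ge14J_0$.*

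*(a) For $0<\varepsilon\le1/2$, there is a rule altering each history by at most $\varepsilon$ such that every estimator based on the entire altered histories has*

$$
\mathcal R^2\le C\,\frac{k\log^2(1/\varepsilon)}{N}.
$$

*(b) Suppose the probes are Pauli strings. Let each of $N_{\rm smpl}\ge2$ shots prepare a ground state and return the $\pm1$ outcome of one probe, with the probe and the field chosen adaptively. Then every estimator has*

$$
\mathcal R^2\le C\,\frac{k\log^2N_{\rm smpl}}{N}.
$$

Thus one correlator determines almost every array, but reaching $\mathcal R^2=1/2$ from it in this field range takes at least $e^{c\sqrt N}$ shots for large $N$, with $c>0$ absolute. The bounds do not rely on atoms being far from the probes, which may extend over the whole array.

Both theorems follow from one estimate, proved in Appendix C by the Kirkwood-Thomas method [12]: every probe history is a bounded holomorphic function of $\Omega_*/\Omega$ on the unit disc, uniformly in $N$. Theorem 2 then uses the Borsuk-Ulam theorem, as in the theory of nonlinear widths [13]. Theorem 3 uses an entropy count in the spirit of Mandache [14].

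The dependence on $k/N$ in Theorem 3(a) is optimal. Appendix C also gives, for $\Omega\ge14J_0$,

$$
\langle\hat\sigma_i^z\hat\sigma_j^z\rangle=-\frac{J_{ij}}{2\Omega}+O\!\left(\frac{\Omega_*^2}{\Omega^2}\right), \tag{2}
$$

uniformly in $N$. An NN correlator known to within $\varepsilon$ at $\Omega=\Omega_*/\sqrt\varepsilon$ therefore gives its own distance to within $O(a\sqrt\varepsilon)$. Monitoring $k\le2L(L-1)$ bonds and predicting the mean for the others achieves

$$
\mathcal R^2\ge\frac{k}{2L(L-1)}\left[1-O(\varepsilon a^2/\eta^2)\right].
$$

## IV. Conclusions and discussion

For almost every array at zero detuning, an exact $\Omega$-history reduces the $N(N-1)/2$ observables of the HKH theorem to one. At fixed, sufficiently fine precision and strong fields, the number of probes needed for accurate prediction is instead proportional to $N$. In that regime, no change of network architecture or increase in the number of fields can improve the linear count used in Ref. [1].

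Theorem 1 provides no efficient algorithm. It also says nothing about exceptional couplings, so the question of Ref. [8] on unweighted graphs remains open. Theorem 3 does not cover the critical or ordered regions, where our lower bounds apply only to finite sets of fields. Part (b) of that theorem does not restrict estimators that use full snapshots.

Reference [1] observed its best single-field performance moderately above the transition. It would be interesting to know whether histories that cross the transition escape the bound of Theorem 3.

## Appendix A: Proof of uniqueness from one history

In Appendices A and B we take $N\ge5$ and $C_6=1$.

### 1. The spectral curve

The ground state is even under the global spin flip. We restrict $H$, and compress all observables, to the even sector. Its basis is indexed by $\Sigma=\{\pm1\}^N/\pm$, and its dimension is $D=2^{N-1}$.

In this basis $V$ is diagonal, with entries $V_\sigma=J\cdot\chi_\sigma$, where $\chi_\sigma=(\sigma_i\sigma_j)_{i<j}$. The matrix $T$ is the adjacency matrix of the connected graph joining $\sigma$ to each single-spin flip $\sigma^i$. Both matrices are traceless. Since $N\ge5$, the graph has no triangles, and the only common neighbors of $\sigma$ and $\sigma^{ij}$ are $\sigma^i$ and $\sigma^j$.

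Now let $J$ and $\Omega$ be complex. Put $p_J(\Omega,E)=\det(E-H)$, and let $\Delta(J,\Omega)$ be its discriminant in $E$, a homogeneous polynomial. Call $J$ *simple* if the $V_\sigma$ are distinct. In that case

$$
\mathcal C_J=\{(\Omega,E):p_J(\Omega,E)=0,\ \Delta(J,\Omega)\ne0\}
$$

is a $D$-sheeted cover of the plane minus finitely many points. Near $\Omega=0$ its sheets are $E_\sigma(\Omega)$, with $E_\sigma(0)=V_\sigma$.

A holomorphic function $g$ on $\mathcal C_J$ is *admissible* if $|g|\le\text{const}\,(1+|\Omega|)$. A simple $J$ is *rigid* if every admissible function has the form $c_0+c_1\Omega+c_2E$.

We will use the following local form twice. Let $J$ depend holomorphically on parameters $y$. Suppose that at $y_0$ the value $V_\sigma=V_\tau$ is shared by exactly two basis states. Near $(y_0,0)$, the corresponding rank-two Riesz projection is holomorphic and complex symmetric. Apply it to these two basis vectors and orthonormalize for the standard bilinear form. In the resulting holomorphic basis, the block of $H$ is

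$$
\mu I+\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix},\qquad
\alpha(y,0)=\frac{V_\sigma-V_\tau}{2},\quad \beta(y,0)=0 . \tag{A1}
$$

First-order perturbation theory gives $\partial_\Omega\alpha=0$ and $\partial_\Omega\beta=-T_{\sigma\tau}$ at $(y_0,0)$. With $u=\alpha+i\beta$ and $v=\alpha-i\beta$, the eigenvalues are $\mu\pm\sqrt{uv}$. Where $uv\neq0$, their projections satisfy

$$
\|\Pi_\pm\|^2\le\text{const}\,\big(1+|u/v|+|v/u|\big). \tag{A2}
$$

### 2. Rigidity

Call $J$ a *star* if $J_{jk}=0$ whenever $j,k\ne1$.

**Lemma 1.** *There is a rigid real star with all $J_{1j}\ne0$.*

*Proof.* **Step 1: a bound on the eigenprojections.** Let $y=(J_{12},\dots,J_{1N})$. The $V_\sigma$ are the $D$ distinct linear forms $\sum_j\pm y_j$. Hence $\Delta(y,0)$ is a nonzero product of linear forms, whose zero sets we call walls. At a generic point of a wall no energy occurs three times, because three vertices of a cube are never collinear.

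Let $\Delta_0$ be the product of the distinct irreducible factors of $\Delta(y,\Omega)$. Where $\Delta\ne0$, the eigenprojections are

$$
\Pi_l=\frac{\operatorname{adj}(E_l-H)}{\partial_Ep_J(\Omega,E_l)}. \tag{A3}
$$

Fix a matrix position, and let $\rho_l$ be the entry of $\Pi_l$ there. By symmetry in the eigenvalues, the functions

$$
F_n=\sum_l(\Delta_0\rho_l^2)^n,\qquad 1\le n\le D,
$$

are rational in $(y,\Omega)$. They are regular where $\Delta\ne0$, and we claim that they are polynomials.

Let $y_0$ be a generic point of a wall. In each block (A1), the functions $u$ and $v$ have nonzero differentials, and $\Delta_0$ vanishes on their zero sets. Each of them therefore divides $\Delta_0$ locally. By (A2), $F_n$ is bounded near $(y_0,0)$, so it extends holomorphically there.

Suppose the reduced denominator of $F_n$ has an irreducible factor $q$. Then $q$ divides $\Delta$ and is homogeneous of positive degree. Its restriction $q(y,0)$ divides $\Delta(y,0)$, so it is nonzero, has the same degree, and vanishes on some wall. Thus $q(y_0,0)=0$ at a point of the kind just considered. The numerator of $F_n$ then vanishes on a nonempty open piece of the irreducible hypersurface $q=0$, and is divisible by $q$. This contradiction proves the claim.

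By Newton's identities, each $\Delta_0\rho_l^2$ is locally bounded and has polynomial growth. Since $\Delta_0$ is squarefree, we can fix a real simple $y$, with nonzero entries, for which $\Delta_0(y,\cdot)$ has only simple roots. Near each root $\Omega_0$,

$$
\|\Pi_l\|=O(|\Omega-\Omega_0|^{-1/2}). \tag{A4}
$$

**Step 2: a commuting partner.** For an admissible $g$, set

$$
K(\Omega)=\sum_l g(\Omega,E_l)\,\Pi_l .
$$

This symmetric matrix is single-valued and commutes with $H$. Its singularities are removable by (A4), and it has polynomial growth, so it is a polynomial. For real $\Omega$ the projections are orthogonal, which gives $\|K\|=O(1+|\Omega|)$. Hence $K=A+\Omega B$, with

$$
[A,V]=0,\qquad [B,V]=[A,T],\qquad [B,T]=0 .
$$

**Step 3: the partner is trivial.** The first equation makes $A$ diagonal. The second shows that the off-diagonal entries of $B$ vanish except on edges. With $b_i(\sigma)=B_{\sigma,\sigma^i}=b_i(\sigma^i)$, it reads

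$$
A_\sigma-A_{\sigma^i}=-b_i(\sigma)\,(V_\sigma-V_{\sigma^i}). \tag{A5}
$$

For $i\ne j$, the $(\sigma,\sigma^{ij})$ entry of the third equation is

$$
b_i(\sigma)+b_j(\sigma)=b_j(\sigma^i)+b_i(\sigma^j).
$$

Adding the same identity with $\sigma$ replaced by $\sigma^i$ gives $b_i(\sigma)=b_i(\sigma^j)$. Thus each $b_i$ is constant.

Evaluating $A_\sigma-A_{\sigma^1}-A_{\sigma^j}+A_{\sigma^{1j}}$ from (A5) in two ways gives $b_1J_{1j}=b_jJ_{1j}$. All $b_i$ therefore equal one number $b$, and $A+bV$ is scalar. The diagonal matrix $B-bT$ commutes with $T$, so it is also scalar, by connectedness. Hence $K=c_0+c_1\Omega-bH$ and $g=c_0+c_1\Omega-bE$. ∎

**Lemma 2.** *The rigid couplings form a Zariski-open subset of $\mathbb C^{N(N-1)/2}$.*

*Proof.* Let $J$ be simple. By the implicit function theorem, the Taylor coefficients of $E_\sigma$ at zero are rational functions of $J$, regular on the simple set.

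If $g$ is admissible, with branches $g_\sigma$, then

$$
q_j(\Omega)=\sum_\sigma g_\sigma E_\sigma^{\,j},\qquad 0\le j<D, \tag{A6}
$$

is a polynomial of degree at most $j+1$, by the theorems of Riemann and Liouville. Such tuples $q$ of polynomials form a finite-dimensional vector space independent of $J$.

Conversely, for any such tuple, solving the Vandermonde system (A6) defines a holomorphic $g$ on $\mathcal C_J$, which is nonzero if $q\neq0$. The Taylor coefficients of $g_\sigma$ are linear in $q$ and regular in $J$. By Newton's identities and the standard bound on roots, $g$ is admissible exactly when $\sum_\sigma g_\sigma^n$ is a polynomial of degree at most $n$ for each $1\le n\le D$. This is the vanishing of all higher Taylor coefficients, a system of homogeneous polynomial equations in $q$.

Fix distinct $\sigma,\tau\in\Sigma$. Subtracting a unique function $c_0+c_1\Omega+c_2E$ from $g$ imposes the further linear conditions

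$$
g_\sigma(0)=g_\tau(0)=g_\sigma'(0)=0 .
$$

Thus $J$ fails to be rigid exactly when a system of homogeneous equations, with coefficients regular in $J$, has a solution $q\ne0$. Projection along a projective space is Zariski closed, so these $J$ form a closed subset of the simple set. ∎

### 3. Complex atomic positions

Extend the couplings to $(z,w)\in\mathbb C^{2N}$ by

$$
J_{jk}=[(z_j-z_k)(w_j-w_k)]^{-3}.
$$

Real arrays correspond to $w_j=\bar z_j$. A nonzero polynomial in $(z,w)$ vanishes only on a null set of real arrays.

Fix an atom $i$ and nonzero numbers $t_j$ for $j\ne i$. Setting $z_i=w_i=0$ and $w_j=t_j/z_j$ gives

$$
J_{ij}=t_j^{-3},\qquad
J_{jk}=\Big(t_j+t_k-t_k\frac{z_j}{z_k}-t_j\frac{z_k}{z_j}\Big)^{-3}\quad(j,k\ne i). \tag{A7}
$$

The couplings to atom $i$ can thus be given arbitrary nonzero values while the $z_j$ remain free.

**Lemma 3.** *For almost every real array, (a) the couplings are linearly independent over $\mathbb Q$, (b) $J$ is rigid, and (c) the monodromy group of $\mathcal C_J$ is the full symmetric group on $\Sigma$.*

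*Proof.* (a) Only $J_{jk}$ has a pole along $z_j=z_k$, so the couplings are linearly independent as functions. Each of the countably many nontrivial rational relations therefore holds only on a null set.

(b) By Lemmas 1 and 2, some polynomial $Q(J)$ is nonzero at the star of Lemma 1 and vanishes at every nonrigid $J$. Use (A7) with $i=1$, with $t_j^{-3}$ equal to the couplings of that star, and with $z_j=\epsilon^{-j}$. As $\epsilon\to0$, $J(z,w)$ tends to the star. Hence $Q(J(z,w))$ is a nonzero rational function.

(c) Let $\mathcal U\subset\mathbb C^{2N}$ be the nonempty Zariski-open set on which $J$ is defined and simple, and $\Delta(J,\cdot)$ has its generic degree and its generic number of distinct roots. On $\mathcal U$ these roots move continuously, without colliding or reaching $0$ or $\infty$. The monodromy group based at $\Omega=0$ is therefore locally constant as a group of permutations of $\Sigma$. It is constant because $\mathcal U$ is connected.

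Fix an edge $\{\sigma,\sigma^i\}$. We construct a complex array $y_0$ at which $V_\sigma=V_{\sigma^i}$ is the only coincidence of energies. Choose nonzero couplings $J_{ij}$ with $\sum_{j\ne i}\sigma_jJ_{ij}=0$, such that no other signed sum of them vanishes, apart from the negative of this one. Realize them by (A7). Among pairs of the form $\{\tau,\tau^i\}$, only the chosen one is then degenerate.

For every other pair of distinct classes, the energy difference contains some $J_{jk}$ with $j,k\ne i$ with a nonzero coefficient. It has a pole along $z_j=z_k$, so it is nonzero for generic $z$. This gives $y_0$.

Apply (A1) at $y_0$. For $y\in\mathcal U$ near $y_0$ and small $\Omega$,

$$
u=\ell+\Omega\,(-i+o(1)),\qquad v=\ell+\Omega\,(i+o(1)),\qquad \ell=\alpha(y,0)\ne0,
$$

where $i$ now denotes the imaginary unit. Each of $u$ and $v$ has one simple zero in a small disc. These zeros are distinct, because $u=v$ forces $\Omega=0$. A loop around one of them exchanges the two sheets $\mu\pm\sqrt{uv}$ and fixes all the others.

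The monodromy group thus contains the transposition of every edge of a connected graph. These generate the symmetric group. ∎

### 4. Proof of Theorem 1

Let $J=J(x)$ satisfy Lemma 3. Let $E$ and $E'$ be the two ground-state energies, and let $f$ be the common history. By analyticity the histories agree on all of $(0,\infty)$. We work in the field of meromorphic functions on this interval.

**The history determines the curve.** By Lemma 3(c), $p_J$ is irreducible over $\mathbb C(\Omega)$ with Galois group $S_D$. Since $S_{D-1}$ is a maximal subgroup, no field lies strictly between $\mathbb C(\Omega)$ and $\mathbb C(\Omega,E)$.

By (A3), $f=\operatorname{Tr}(O\Pi)$ belongs to $\mathbb C(\Omega,E)$. If $f$ were in $\mathbb C(\Omega)$, all its conjugates would coincide. Summing them would give $Df=\operatorname{Tr}O$, so $f$ would be constant. Hence $\mathbb C(\Omega,f)=\mathbb C(\Omega,E)$.

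The ground state for $J'$ is nondegenerate, so (A3) also gives $f\in\mathbb C(\Omega,E')$. This field has degree at most $D$ over $\mathbb C(\Omega)$. It therefore equals $\mathbb C(\Omega,E)$, and $p_{J'}$ is the minimal polynomial of $E'$.

**The curve determines the energies.** Now $E'$ is a rational function on $\mathcal C_J$ satisfying $p_{J'}(\Omega,E')=0$. Thus $|E'|\le\|H(J',\Omega)\|$, so it has no poles and is admissible. Rigidity gives

$$
E'=c_0+c_1\Omega+c_2E .
$$

Summing over conjugates gives $c_0=c_1=0$, because both Hamiltonians are traceless. Both ground-state energies equal $-N\Omega+O(1)$ as $\Omega\to+\infty$, so $c_2=1$. Therefore $p_J=p_{J'}$. Setting $\Omega=0$ yields a permutation $\gamma$ of $\Sigma$ with

$$
J\cdot\chi_\sigma=J'\cdot\chi_{\gamma\sigma}\quad\text{for all }\sigma. \tag{A8}
$$

**The energies determine the couplings.** This step amounts to the known description of the symmetries of the cut polytope [15]. We include a short argument.

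We have $\sum_\sigma\chi_\sigma\chi_\sigma^{\mathsf T}=D\,I$. Hence (A8) gives $J'=M^{\mathsf T}J$, where $M=D^{-1}\sum_\sigma\chi_\sigma\chi_{\gamma\sigma}^{\mathsf T}$ has rational entries. Substituting back and using Lemma 3(a), we get $M\chi_{\gamma\sigma}=\chi_\sigma$. Summing the outer products shows that $M$ is orthogonal.

Since $\chi_\sigma\cdot\chi_\tau=[(\sigma\cdot\tau)^2-N]/2$, the map $\gamma$ preserves $|\sigma\cdot\tau|$, and hence adjacency. After changing the signs and labels of the spins of $J'$, we may assume that $\gamma$ fixes the all-plus class $\sigma$ and each $\sigma^i$. It then fixes $\sigma^{ij}$, the only other common neighbor of $\sigma^i$ and $\sigma^j$.

The vector $\chi_\sigma-\chi_{\sigma^i}-\chi_{\sigma^j}+\chi_{\sigma^{ij}}$ is four times the unit vector indexed by $ij$. Thus $M=I$, and $J'=J$ after these changes.

If $J'$ comes from an array, positivity forces $s_is_j=1$. All distances then agree after relabeling, so the arrays are congruent. ∎

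## Appendix B: Proof of the corollary

Normalize arrays so that the first atom is at the origin and the second is on the positive horizontal axis. This leaves $2N-3$ coordinates.

Let $\mathbb K\subset\mathbb C$ be the countable field generated by the coordinates of $x$ and the entries of $O$. Almost every choice of $\Omega_1,\dots,\Omega_{2N-2}$ is algebraically independent over $\mathbb K$. Suppose $x'$ gives the same values at such fields, and let $\mathbb K'=\mathbb K(x')$.

By (A3), the difference $d=f_{J(x),O}-f_{J(x'),O}$ is algebraic over $\mathbb K'(\Omega)$. If $d\not\equiv0$, it satisfies an equation $\sum_nq_n(\Omega)d^n=0$ with $q_n\in\mathbb K'[\Omega]$ and $q_0\ne0$. Each $\Omega_j$ is a zero of $q_0$, and so is algebraic over $\mathbb K'$. This is impossible, since $\mathbb K'$ has transcendence degree at most $2N-3$ over $\mathbb K$. Hence $d\equiv0$, and Theorem 1 applies.

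For the converse, the data define a real-analytic map from an open subset of $\mathbb R^{2N-3}$ to $\mathbb R^{2N-4}$. Off a null set its rank is locally constant, so its fibers there contain curves. Each congruence class contains only finitely many normalized arrays. ∎

## Appendix C: Analyticity uniform in the system size

In the square ensemble, two atoms separated by the lattice vector $a\mathbf n$ are at least $0.98a|\mathbf n|$ apart. Also $\sum_{\mathbf n\in\mathbb Z^2\setminus0}|\mathbf n|^{-6}=4\zeta(3)\beta(3)<4.66$, where $\beta$ is the Dirichlet beta function. Therefore

$$
\max_i\sum_j|J_{ij}|\le\Lambda:=5.28J_0,\qquad \Omega_*=\tfrac52\Lambda .
$$

**Lemma 4.** *Let $J$ be real with $\max_i\sum_j|J_{ij}|\le\Lambda$, and let $P$ be a Pauli string. For $\Omega>\Omega_*$ we have $f_{J,P}(\Omega)=F(\Omega_*/\Omega)$, where $F$ is holomorphic on the unit disc and $|F|\le e^{\nu(P)/3}$. Its Taylor coefficients are real and continuous in $J$, and $F(0)$ does not depend on $J$.*

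*Proof.* Let $t=1/\Omega$ be complex, with $|t|\Lambda<2/5$. Expand functions on $\{\pm1\}^N$ as $h=\sum_Sh_S\sigma_S$, where $\sigma_S=\prod_{i\in S}\sigma_i$. We seek an eigenvector $e^{\phi}$ of $tV-T$, with $\phi$ supported on nonempty sets of even size.

Put $\phi_{(i)}=\sum_{S\ni i}\phi_S\sigma_S$. The eigenvalue equation says that $tV-\sum_ie^{-2\phi_{(i)}}$ is constant. Equivalently,

$$
\phi_S=\frac1{2|S|}\Big[-tV+\sum_i\sum_{n\ge2}\frac{(-2\phi_{(i)})^n}{n!}\Big]_S,\qquad S\ne\emptyset . \tag{C1}
$$

Define

$$
|h|_*=\sum_S|h_S|,\qquad |h|_j=\sum_{S\ni j}|h_S|,\qquad \|\phi\|=\max_j\sum_{S\ni j}|S||\phi_S| .
$$

The norm $|\cdot|_*$ is submultiplicative, and $|hh'|_j\le|h|_j|h'|_*+|h|_*|h'|_j$. Moreover $|\phi_{(i)}|_*\le\|\phi\|/2$ and $\sum_i|\phi_{(i)}|_j\le\|\phi\|$. For any $n$ functions $\phi^1,\dots,\phi^n$ of this type, it follows that

$$
\sum_i\big|\phi^1_{(i)}\cdots\phi^n_{(i)}\big|_j\le n\,2^{1-n}\prod_{l=1}^n\|\phi^l\| .
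$$

On the ball $\|\phi\|\le r=1/3$, the right side of (C1) therefore has norm at most

$$
|t|\Lambda/2+r(e^r-1)<0.332<r,
$$

and Lipschitz constant at most $(1+r)e^r-1<0.87$. Iteration converges uniformly to a solution that is holomorphic in $t$, jointly continuous in $(t,J)$, and zero at $t=0$. For real $t>0$ the eigenvector $e^\phi$ is positive, so it is the ground state.

Next, let $m_S=\sum_\sigma\sigma_Se^{2\phi}$. If $i\in S$, then $\sum_\sigma\sigma_Se^{2\phi-2\phi_{(i)}}=0$, because the exponent does not depend on $\sigma_i$. Subtracting this from $m_S$ gives

$$
|m_S|\le\big|1-e^{-2\phi_{(i)}}\big|_*\max_U|m_U|\le(e^{1/3}-1)\max_U|m_U| .
$$

The moments do not all vanish, and $e^{1/3}-1<1$. The maximum is therefore $|m_\emptyset|>0$. Consequently $\langle h\rangle:=\sum_\sigma he^{2\phi}/m_\emptyset$ satisfies $|\langle h\rangle|\le|h|_*$, also for complex $t$.

Up to a phase, $P$ flips a set $W$ of $\nu(P)$ spins and multiplies by some $\sigma_U$. For real $t>0$ its expectation is that phase times $\langle h\rangle$, where

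$$
h=\sigma_U\exp\Big(-2\sum_{S:\,|S\cap W|\text{ odd}}\phi_S\sigma_S\Big),\qquad |h|_*\le e^{\nu(P)/3}.
$$

This formula defines $F$. It is real on $(0,1)$, so its Taylor coefficients are real, and Cauchy's formula makes them continuous in $J$. ∎

For a probe, it follows that $|F|\le2$ and that every Taylor coefficient lies in $[-2,2]$. Equation (C1) gives $\phi=-tV/4+O(t^2)$, so the linear term of $\langle\sigma_i\sigma_j\rangle$ is $-tJ_{ij}/2$. The coefficient bound then proves Eq. (2).

## Appendix D: Proofs of the lower bounds

### 1. Proof of Theorem 2

Keep one checkerboard sublattice at its nominal positions. Displace the other by a vector $\xi\in[-\eta,\eta]^n$, with two coordinates per moving atom.

Put $q=k(m+s)$. Let $G(\xi)\in\mathbb R^q$ list, for each probe, the Taylor coefficients of $F$ of orders $1,\dots,m$ and the values of the history at $\Omega_1,\dots,\Omega_s$. This map is continuous.

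We claim that $G(\xi)=G(-\xi)$ for some $\xi$ with at most $q$ coordinates different from $\pm\eta$. If $q\ge n$, take $\xi=0$. If $q=0$, take any vertex of the cube. Otherwise the allowed $\xi$ form the $q$-skeleton of the cube, which is $(q-1)$-connected. There is thus an odd continuous map from the sphere $S^q$ into it: extend over one hemisphere in each successive dimension, and define the map on the other by oddness. The Borsuk-Ulam theorem, applied to the composition with $G$, proves the claim.

Take the two arrays with displacements $\xi$ and $-\xi$. Property 2 holds by construction. For each probe, the difference of the two functions $F$ is bounded by $4$ and vanishes to order $m+1$ at zero. The Schwarz lemma gives property 3.

Each NN bond has one moving endpoint, and its two lengths satisfy $R_\pm^2=(a\pm\xi_\parallel)^2+\xi_\perp^2$. If $|\xi_\parallel|=\eta$, then

$$
|R_+-R_-|=\frac{4a\eta}{R_++R_-}\ge\frac{2a\eta}{\sqrt{a^2+2\eta^2}}>1.99\eta .
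$$

Each coordinate is the parallel displacement of at most two bonds. At most $2q$ bonds are therefore exceptional, which is property 1. ∎

### 2. Proof of Theorem 3

**A short description of the histories.** For $\Omega\ge14J_0$ we have $\Omega_*/\Omega<0.95$. Choose $m=O(\log(1/\varepsilon))$ with $40(0.95)^{m+1}\le\varepsilon/2$. Truncate each Taylor series at order $m$, and round its coefficients to the nearest multiples of $\varepsilon/20$.

Each step changes a history by at most $\varepsilon/2$, so the resulting $\tilde f$ satisfies $|\tilde f-f|\le\varepsilon$ on the whole range. The list $Y$ of rounded coefficients has Shannon entropy

$$
\mathsf H(Y)\le k(m+1)\log(80/\varepsilon+3)=O\big(k\log^2(1/\varepsilon)\big).
$$

In case (a), let the data $W$ be the functions $\tilde f$. They depend only on $Y$, so the mutual information satisfies $I(x;W)\le\mathsf H(Y)$.

**Shots.** In case (b), let $W$ be the full record of settings and outcomes, and take $\varepsilon=1/N_{\rm smpl}$. A shot returns $+1$ with probability $p=(1+f)/2$. Define a reference experiment with the same adaptive rule, in which this probability is replaced by the point $\tilde p$ of $[\varepsilon,1-\varepsilon]$ nearest to $(1+\tilde f)/2$.

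Then $|p-\tilde p|\le2\varepsilon$, so the relative entropy per shot is at most

$$
\frac{(p-\tilde p)^2}{\tilde p(1-\tilde p)}\le8\varepsilon .
$$

The reference law depends on $x$ only through $Y$. The chain rule therefore gives $I(x;W\mid Y)\le8$, and hence $I(x;W)\le\mathsf H(Y)+8$.

**From information to prediction.** Split the NN bonds into four matchings. The distances within one matching are independent, so

$$
\sum_eI(R_e;W)\le4I(x;W).
$$

Each $R_e-a$ is the difference of two independent uniform variables on $[-\eta,\eta]$, plus a transverse correction lying in $[0,0.021\eta]$. Thus $R_e$ ranges over an interval of length at most $4.03\eta$, and its standard deviation is at least $0.79\eta$. Pinsker's inequality gives

$$
\operatorname{Var}\mathbb E[R_e\mid W]\le\tfrac12(4.03\eta)^2I(R_e;W)\le14\operatorname{Var}(R_e)\,I(R_e;W).
$$

The conditional mean minimizes the mean squared error, and all NN distances have the same variance. Since $2L(L-1)\ge N$, every estimator satisfies

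$$
\mathcal R^2\le\frac{56\,I(x;W)}{N}.
$$

Inserting the two bounds on $I(x;W)$ proves (a) and (b). ∎
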